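\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\let\sec\S
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Optimal permutations in causal mediation analysis:\\ short cycles, limit laws, and a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized interventional and recanting twin effects can be estimated by regression alone if each unit comes with an independent copy of its intermediate confounder. No such copy is observed. Liu, Williams, Rudolph and D\'iaz construct one by permuting the sample, using the permutation without fixed points that moves the covariates the least, but their asymptotic theory concerns independent copies. In this paper we derive the distribution of the estimator that uses the permutation. With $d$ continuous covariates, it is $\sqrt n$-consistent and centered for $d\le3$, has a shifted normal limit for $d=4$, and in general converges only at rate $n^{-2/d}$ for $d\ge5$, even with known nuisance parameters. Its variance differs from the one that is reported. For $d\le3$ the limiting coverage of the 95\% interval can be arbitrarily close to 83.4\%, but no lower, and we give a corrected standard error. The proofs rest on two new theorems on the shortest cycle cover of a random point set: the cycle through a typical point has at most polylogarithmic expected length, and the statistics of its edges have universal limits. We illustrate the results with an example in which a treatment that affects nothing is found to have a direct effect with probability tending to one.
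\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Prior literature}

When a consequence $Z$ of a treatment $A$ confounds the relation between a mediator $M$ and an outcome $Y$, natural direct and indirect effects are not identified \citep{avin}. Randomized interventional effects \citep{vvr} and recanting twin effects \citep{diaz24,vo} are identified in this situation. Their identifying formulas integrate over $Z$ and $M$ separately, given $A$ and covariates $W$, which complicates estimation when both variables are continuous or multivariate \citep{diaz21,rudolph}.

\citet{liu} turn these integrals into regressions by introducing a second draw of $Z$ given $(A,W)$, which we call a \textit{twin}. They prove that a one-step estimator is asymptotically normal if independent twins are supplied with the data. To implement it they follow \citet{doran}. The twin of unit $i$ is $Z_{\pi(i)}$, where $\pi$ minimizes the total distance between $(A_i,W_i)$ and $(A_{\pi(i)},W_{\pi(i)})$ among permutations without fixed points. These twins reuse the sample, are matched inexactly, and all depend on one global optimization. To our knowledge the distribution of the resulting estimator has not been derived.

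Three lines of work come close. First, biases of order $n^{-1/d}$ or $n^{-2/d}$ are familiar from nearest neighbor matching \citep{abadie}, and dimension four is known to be critical for difference-based variance estimators \citep{munk}. There, the units to be compared are chosen by a local rule. Second, \citet{kim} and \citet{chr} bound the size of conditional independence tests that permute uniformly within small bins. The latter authors show that the error caused by a transposition is a product of two small terms, a cancellation that also appears below. The optimal permutation is not confined to bins. It could have long cycles, along which errors of order $n^{-1/d}$ would accumulate.

Third, the cycles of $\pi$ form a shortest cycle cover, or equivalently a minimum fractional matching. Its dual problem is described by \citet{eppstein}, and a mean-field version is studied by \citet{lucibello}. Subadditive methods give the total length of Euclidean optima \citep{yukich}, but not their cycle lengths or the distribution of their edges. Local limits have recently been proved for monomer-dimer ground states \citep{kr,kl}. Those proofs use independent weights, whereas distances between random points are dependent.

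\subsection{Our contribution}

We ask what the permutation does to the estimator, and we make two contributions. The first is geometric. We prove that the cycle of $\pi$ through a given unit has expected length at most a power of $\log n$. We also prove that the fraction of units in two-cycles and the rescaled mean squared displacement converge, with constants $\tau_d$ and $\beta_d$ that depend only on the dimension. For example, $\tau_1=2/3$.

The second contribution is statistical. We obtain the leading bias and the asymptotic variance of the estimator in every dimension, for any linear combination of the parameters of \citet{liu} with a binary treatment. The constant $\beta_d$ enters the bias and $\tau_d$ enters the variance. The bound on cycle lengths is what yields $\sqrt n$-consistency for $d=3$ and $d=4$. We then find the sharp lower bound on the coverage of the usual interval for $d\le3$, correct that interval, and show that no other permutation based on the covariates removes the problem for $d\ge5$.

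We define the estimator in \sec\ref{sec:setup} and state the geometric results in \sec\ref{sec:geometry}. In \sec\ref{sec:dist} we give the sampling distribution and its consequences for inference. Examples in closed form follow in \sec\ref{sec:examples}, and limitations are discussed in \sec\ref{sec:discussion}. Proofs are in the appendices.

\section{Mediation parameters and the permuted estimator}\label{sec:setup}

We observe $n$ independent copies of $X=(W,A,Z,M,Y)\sim\P$, with $A\in\{0,1\}$. Write $V=(A,W)$ and $\theta(a,z,m,w)=\E(Y\mid a,z,m,w)$. The letters $c,C$ denote positive constants that do not depend on $n$, and $\|\cdot\|$ is the $L^2(\P)$ norm. We use the following conditions.

\begin{assumption}[Covariates]\label{a:cov}
$W$ takes values in a compact convex set $\mathcal W\subset\mathbb R^d$ with non-empty interior. The density $f(a,w)$ of $V$ is positive on $\{0,1\}\times\mathcal W$ and continuously differentiable in $w$.
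\end{assumption}

\begin{assumption}[Overlap and smoothness]\label{a:smooth}
$Y$ is bounded. Given $V=v$, the pair $(Z,M)$ has a density $p(z,m\mid v)$ with respect to a product $\mu\otimes\mu'$ of probability measures, and this density is bounded away from zero and infinity. The functions $p$ and $\theta$ are continuously differentiable in $w$, with uniformly bounded derivatives.
\end{assumption}

The dimensions of $Z$ and $M$ are unrestricted. The two parameters of \citet{liu} are
{\small\begin{align*}
\psi^R(a_1,a_2,a_3,a_4)&=\E\iiint\theta(a_1,z',m,W)\dd\P(z'\mid a_2,W)\dd\P(m\mid a_3,z,W)\dd\P(z\mid a_4,W),\\
\psi^N(a_1,a_2,a_3)&=\E\iint\theta(a_1,z,m,W)\dd\P(m\mid a_2,z,W)\dd\P(z\mid a_3,W).
\end{align*}}%
For $\psi^R$, let $I_b=\one(a=b)/\P(a\mid w)$ and $\tilde p(m\mid w)=\int p(m\mid a_3,z,w)\dd\P(z\mid a_4,w)$. The nuisance parameter $\eta$ consists of
{\small\begin{align*}
\theta_4&=\theta,&\alpha_4&=I_{a_1}\,p(z\mid a_2,w)\tilde p(m\mid w)/p(z,m\mid a,w),\\
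\theta_3(a,m,w)&=\textstyle\int\theta_4(a_1,z,m,w)\dd\P(z\mid a,w),&\alpha_3&=I_{a_2}\,\tilde p(m\mid w)/p(m\mid a,w),\\
\theta_2(a,z,w)&=\E[\theta_3(a_2,M,W)\mid a,z,w],&\alpha_2&=I_{a_3}\,p(z\mid a_4,w)/p(z\mid a,w),\\
\theta_1(a,w)&=\E[\theta_2(a_3,Z,W)\mid a,w],&\alpha_1&=I_{a_4}.
\end{align*}}%
If the twin takes the value $z$, the estimating function is
\begin{align*}
\bar\varphi(X,z;\eta)={}&\alpha_4\{Y-\theta_4\}+\alpha_3\{\theta_4(a_1,z,M,W)-\theta_3\}+\alpha_2\{\theta_3(a_2,M,W)-\theta_2\}\\
&+\alpha_1\{\theta_2(a_3,Z,W)-\theta_1\}+\theta_1(a_4,W),
\end{align*}
where functions without arguments are evaluated at $X$. The estimating function for $\psi^N$ is built in the same way from three regressions and three density ratios \citep[Theorem 1]{liu}, and does not involve the twin.

From now on $\psi$ is a fixed linear combination of such parameters, $\bar\varphi$ is the same combination of estimating functions, and $\eta$ collects all the nuisance parameters. Two examples are the randomized interventional direct effect and the parameter used to test for intermediate confounding:
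\begin{align*}
\operatorname{RIDE}&=\psi^R(1,1,0,0)-\psi^R(0,0,0,0),\\
\operatorname{IC}&=\psi^N(0,1,1)-\psi^R(0,1,1,1)+\psi^R(0,0,1,0)-\psi^N(0,1,0).
\end{align*}

Let $(Z',M')$ be a draw from the law of $(Z,M)$ given $V$, independent of $X$ given $V$. Thus $Z'$ is an ideal twin. Theorem 1 of \citet{liu} states that, for each of the two parameters,
\[\E\bar\varphi(X,Z';\tilde\eta)-\psi=\sum_k\E[(\tilde\alpha_k-\alpha_k)(\theta_k^\dagger-\tilde\theta_k)].\]
Here $\theta_k^\dagger$ is defined like $\theta_k$ with $\tilde\theta_{k+1}$ in place of $\theta_{k+1}$, and equals $\theta$ for the largest $k$. Since all the density ratios are bounded, it follows that
\begin{equation}\label{eq:rem}
|\E\bar\varphi(X,Z';\tilde\eta)-\psi|\le C\|\tilde\eta-\eta\|^2.
\end{equation}

Let $h(z,M,V)$ collect the terms $\alpha_3\{\theta_4(a_1,z,M,W)-\theta_3\}$, which are the only ones that contain the twin. Define $U$, $g$ and $h^\circ$ by
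\begin{gather*}
\bar\varphi(X,z;\eta)=\psi+U(X)+h(z,M,V),\\
g(z,v)=\int h(z,m,v)\dd\P(m\mid v),\qquad h^\circ=h-g.
\end{gather*}
Each of $h$, $g$ and $h^\circ$ integrates to zero against $\P(\mathrm dz\mid v)$, and $\E U=0$. The next fact provides a benchmark. It is known for the effects studied by \citet{diaz21} and \citet{vo}.

\begin{proposition}[Efficiency bound]\label{prop:eif}
In the non-parametric model for $X$, the efficient influence function of $\psi$ is $U(X)+g(Z,V)$. We denote its variance by $\sigma_*^2$.
\end{proposition}

To define the estimator, split the sample into a fixed number $J$ of folds of size $n/J+O(1)$. Let $j(i)$ be the fold of unit $i$, and fit $\hat\eta_j$ without using fold $j$. Within each fold, let $\pi$ minimize the Euclidean length $\sum_i|V_i-V_{\pi(i)}|$ subject to $\pi(i)\ne i$ for all $i$. Ties are broken using only the $V_i$ of that fold and independent randomization. The estimator is
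\[\hat\psi=\frac1n\sum_{i=1}^n\bar\varphi(X_i,Z_{\pi(i)};\hat\eta_{j(i)}).\]
\citet{liu} describe the permutation for the whole sample. We apply it within folds because otherwise the confounder of a validation unit could enter the training data as a twin. We allow $J=1$ when $\eta$ is known or fitted on independent data.

\section{Geometry of the optimal permutation}\label{sec:geometry}

With probability tending to one, $\pi$ does not mix the treatment arms (Appendix~\ref{app:main}). We therefore study a single arm. In this section $W_1,\dots,W_n$ are independent with a continuous positive density $q$ on $\mathcal W$, and $\pi$ minimizes $\sum_i|W_i-W_{\pi(i)}|$ among permutations without fixed points. Almost surely $\pi$ is unique up to reversing its cycles. Let $\Delta_i=W_{\pi(i)}-W_i$, and let $L_i$ be the number of points in the cycle that contains $i$.

\begin{theorem}[Short cycles]\label{theo:cycles}
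For every $d\ge1$ there is a constant $C$ such that $\E L_1\le C(\log n)^C$ for all $n\ge3$.
\end{theorem}

The proof counts near ties in two ways. A long odd cycle can be broken at any of its points, so it offers many places where two additional points would create an almost optimal competitor. Every such competitor changes the neighbors of point $1$, and a near tie of that kind is unlikely because $W_1$ has a bounded density. The second count is a geometric form of the isolation lemma of \citet{mvv}.

\begin{theorem}[Universal limits]\label{theo:lln}
There are constants $\tau_d\in(0,1)$ and $\beta_d\in(0,\infty)$, depending only on $d$, such that for all continuous $\phi:\mathcal W\to\mathbb R$ and $Q:\mathcal W\to\mathbb R^{d\times d}$,
\begin{align*}
\frac1n\sum_{i=1}^n\phi(W_i)\one(L_i=2)&\to\tau_d\,\E\phi(W),\\
\frac{n^{2/d}}{n}\sum_{i=1}^n\Delta_i^\top Q(W_i)\Delta_i&\to\frac{\beta_d}{d}\,\E\big[q(W)^{-2/d}\tr Q(W)\big]
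\end{align*}
in probability. Moreover, $\tau_1=2/3$.
\end{theorem}

The main step shows that most points keep their neighbors when the problem is solved separately in large cubes. Like \citet{kr}, we superimpose two optima and examine the alternating paths. We then show that a certain weighted alternating sum of edge lengths along such a path is usually close to zero, which is incompatible with the randomness of any one point on it. The weights average over many scales, a device familiar from rigidity proofs for point processes \citep{gp}.

\section{Sampling distribution of the estimator}\label{sec:dist}

\subsection{Bias and weak convergence}

We need two more conditions. The first is the usual rate requirement for one-step estimation. The second can always be enforced, because reversing a cycle does not change its length.

\begin{assumption}[Nuisance estimators]\label{a:rate}
The functions $\hat\eta_j$ are uniformly bounded, and $\|\hat\eta_j-\eta\|=o_\P(n^{-1/4})$ for each $j$.
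\end{assumption}

\begin{assumption}[Orientation]\label{a:orient}
If $d\ge4$, the direction of each cycle of $\pi$ is chosen by an independent fair coin. Nothing is required if $d\le3$.
\end{assumption}

The limit involves three quantities:
\begin{gather*}
\nu=\E[h^\circ(Z',M,V)^2],\qquad\kappa=\E[h^\circ(Z',M,V)\,h^\circ(Z,M',V)],\\
\Gamma=\E\Big[f(V)^{-2/d}\int\nabla_wg(z,V)^\top\nabla_wp(z\mid V)\dd\mu(z)\Big].
\end{gather*}
By the Cauchy-Schwarz inequality, $|\kappa|\le\nu$.

\begin{theorem}[Limit law]\label{theo:main}
Assume \ref{a:cov}--\ref{a:orient}. Then
\[\hat\psi-\psi=-\frac{\beta_d\,\Gamma}{2d}\Big(\frac Jn\Big)^{2/d}+\frac{\zeta_n}{\sqrt n}+o_\P\big(n^{-1/2}+n^{-2/d}\big),\]
where $\zeta_n\rightsquigarrow N(0,\sigma^2)$ and
\[\sigma^2=\sigma_*^2+\nu+\tau_d\,\kappa.\]
In particular:
\begin{enumerate}
\item[(i)] if $d\le3$, then $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\sigma^2)$;
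\item[(ii)] if $d=4$, then $\sqrt n(\hat\psi-\psi)\rightsquigarrow N(-\beta_4\Gamma\sqrt J/8,\ \sigma^2)$;
\item[(iii)] if $d\ge5$, then $(n/J)^{2/d}(\hat\psi-\psi)\to-\beta_d\Gamma/(2d)$ in probability.
\end{enumerate}
\end{theorem}

Because $\tau_d<1$, the variance equals the efficiency bound exactly when $\nu=0$. This holds, for instance, if $\theta$ is additive in $z$ and $m$. The term $\tau_d\kappa$ comes from pairs of units that exchange their confounders. Better nuisance estimators do not reduce the bias, and more folds increase it.

\subsection{Confidence intervals}

The variance estimator $\hat\sigma_0^2$ of \citet{liu} is the empirical variance of the summands of $\hat\psi$. It targets the variance under ideal twins,
\[\sigma_0^2=\E[U(X)^2]+\E[g(Z,V)^2]+\nu.\]
This ignores the fact that $Z_{\pi(i)}$ is also used by unit $\pi(i)$. To account for it, let $\hat h_i$ be $h(Z_{\pi(i)},M_i,V_i)$ computed with $\hat\eta_{j(i)}$, let $\hat U_i=\bar\varphi(X_i,Z_{\pi(i)};\hat\eta_{j(i)})-\hat h_i-\hat\psi$, and set
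\[\hat\sigma^2=\hat\sigma_0^2+\frac1n\sum_{i=1}^n\hat h_i\big\{2\hat U_{\pi(i)}+\hat h_{\pi(i)}\big\},\]
truncated at zero. No additional regression is needed, and neither is the value of $\tau_d$.

\begin{proposition}[Variance estimation]\label{prop:var}
Under \ref{a:cov}--\ref{a:orient}, $\hat\sigma_0^2\to\sigma_0^2$ and $\hat\sigma^2\to\sigma^2$ in probability.
\end{proposition}

Since $\sigma_*^2\le2\E U^2+2\E g^2$ and $|\kappa|\le\nu$, we always have $\sigma^2\le2\sigma_0^2$. Slutsky's lemma then gives the following.

\begin{coro}[Coverage]\label{coro:cover}
Assume \ref{a:cov}--\ref{a:orient} and $\sigma^2>0$. Consider the usual interval $\hat\psi\pm z_{1-\alpha/2}\hat\sigma_0/\sqrt n$ and the corrected interval $\hat\psi\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$.
\begin{enumerate}
\item[(i)] If $d\le3$, the corrected interval has limiting coverage $1-\alpha$. The usual interval has limiting coverage
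\[2\Phi(z_{1-\alpha/2}\,\sigma_0/\sigma)-1\ \ge\ 2\Phi(z_{1-\alpha/2}/\sqrt2)-1.\]
\item[(ii)] If $d=4$ and $\Gamma\ne0$, the limiting coverage of the corrected interval lies strictly between $0$ and $1-\alpha$.
\item[(iii)] If $d\ge5$ and $\Gamma\ne0$, the coverage of both intervals tends to zero.
\end{enumerate}
\end{coro}

For $\alpha=0.05$ the bound in (i) is $0.834$. The first example below shows that it is sharp.

\section{Illustrative examples}\label{sec:examples}

In all three examples $W$ is uniform on $[0,1]^d$, and $A$ is independent of $W$ with $\P(A=1)=\lambda\in(0,1)$.

\paragraph{Coverage in low dimension.}
Let $\lambda=1/2$ and $d\le3$. Let $Z$ and $M$ be symmetric random signs with correlation $\rho\in(-1,1)$, independent of $V$, and let $\psi$ be the RIDE. If $Y=(1-A)(Z+M)$, then $U=-2(1-A)M$ and $h=g=-2(1-a)z$. Hence $\sigma_0^2=4$ and $\sigma^2=4(1+\rho)$. The limiting coverage of the usual 95\% interval is 89\% at $\rho=1/2$, and it approaches the bound of Corollary~\ref{coro:cover} as $\rho\to1$. If instead $Y=(1-A)ZM$, then $U=g=0$, $\sigma_0^2=2$ and $\sigma^2=2(1+\tau_d\rho^2)$. In that case the two-cycles cause the whole discrepancy.

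\paragraph{Spurious effects.}
Given $V$, let $Z$ and $M$ be independent vectors in $\{-1,1\}^d$, each with independent coordinates and mean $W/2$. Let $Y=Z^\top M$. The treatment affects nothing, $Z$ does not affect $M$, and $\operatorname{RIDE}=\operatorname{IC}=0$. For the RIDE,
\[h(z,m,v)=\Big(\frac a\lambda-\frac{1-a}{1-\lambda}\Big)(z-w/2)^\top m,\qquad\Gamma=\frac d4\big\{\lambda^{-2/d}-(1-\lambda)^{-2/d}\big\},\]
and for IC both signs are reversed. Suppose $d\ge5$ and $\lambda\ne1/2$. Then, with probability tending to one, the Wald tests report both a direct effect and intermediate confounding.

\paragraph{Other permutations.}
Keep the last distribution of $(Z,M)$, but take $\lambda=1/2$ and $Y=(2A-1)Z^\top M$. For the RIDE, $h=2(z-w/2)^\top m$. Let $\Pi$ be any doubly stochastic matrix with zero diagonal that is chosen from $V_1,\dots,V_n$ and independent randomization. This covers the whole feasible set of the linear program of \citet{liu}. Even with $\eta$ known, the bias of $n^{-1}\sum_{i,l}\Pi_{il}\bar\varphi(X_i,Z_l;\eta)$ is
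\begin{align*}
\frac1{2n}\E\sum_{i,l}\Pi_{il}(W_l-W_i)^\top W_i&=-\frac1{4n}\E\sum_{i,l}\Pi_{il}|W_l-W_i|^2\\
&\le-\frac14\E\min_{l\ne1}|W_l-W_1|^2\le-cn^{-2/d}.
\end{align*}
Thus neither a different distance nor averaging over many permutations improves the rate.

\section{Discussion}\label{sec:discussion}

A permuted twin does not behave like an independent one. With at most three continuous covariates, a change to the standard error is enough for valid inference. With four or more, the permutation introduces a bias at least as large in order as the standard error, unless $\Gamma=0$. Estimators that evaluate the efficient influence function without a permutation \citep{diaz21,rudolph} are not subject to this bias. None of this contradicts the theorem of \citet{liu}, which assumes independent twins.

Our analysis covers binary treatments, Euclidean distance, permutation within folds, and covariate densities bounded away from zero. Covariates with finitely many levels can be treated as additional strata, like $A$, and do not count toward $d$. We have not evaluated $\tau_d$ or $\beta_d$ for $d\ge2$, and we do not know whether the logarithmic factor in Theorem~\ref{theo:cycles} can be removed.

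\begin{thebibliography}{99}\small
\bibitem[Abadie and Imbens(2006)]{abadie} A. Abadie and G. W. Imbens. Large sample properties of matching estimators for average treatment effects. \textit{Econometrica}, 74:235--267, 2006.
\bibitem[Avin et al.(2005)]{avin} C. Avin, I. Shpitser, and J. Pearl. Identifiability of path-specific effects. In \textit{IJCAI}, 2005.
\bibitem[Chen et al.(2026)]{chr} D. Chen, R. Hore, and R. F. Barber. Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751, 2026.
\bibitem[D\'iaz(2024)]{diaz24} I. D\'iaz. Non-agency interventions for causal mediation in the presence of intermediate confounding. \textit{J. R. Stat. Soc. B}, 86:435--460, 2024.
\bibitem[D\'iaz et al.(2021)]{diaz21} I. D\'iaz, N. S. Hejazi, K. E. Rudolph, and M. J. van der Laan. Nonparametric efficient causal mediation with intermediate confounders. \textit{Biometrika}, 108:627--641, 2021.
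\bibitem[Doran et al.(2014)]{doran} G. Doran, K. Muandet, K. Zhang, and B. Sch\"olkopf. A permutation-based kernel conditional independence test. In \textit{UAI}, 2014.
\bibitem[Eppstein(2017)]{eppstein} D. Eppstein. Maximizing the sum of radii of disjoint balls or disks. arXiv:1607.02184, 2017.
\bibitem[Gamarnik et al.(2006)]{gns} D. Gamarnik, T. Nowicki, and G. Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. \textit{Random Structures Algorithms}, 28:76--106, 2006.
\bibitem[Ghosh and Peres(2017)]{gp} S. Ghosh and Y. Peres. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. \textit{Duke Math. J.}, 166:1789--1858, 2017.
\bibitem[Janson(1988)]{janson} S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \textit{Ann. Probab.}, 16:305--312, 1988.
\bibitem[Kang and Liu(2026)]{kl} M. Kang and M. Liu. Disordered monomer-dimer ground states on bipartite graphs. arXiv:2612.23299, 2026.
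\bibitem[Kim et al.(2022)]{kim} I. Kim, M. Neykov, S. Balakrishnan, and L. Wasserman. Local permutation tests for conditional independence. \textit{Ann. Statist.}, 50:3388--3414, 2022.
\bibitem[Krishnan and Ray(2024)]{kr} K. Krishnan and G. Ray. Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$. arXiv:2406.13089, 2024.
\bibitem[Liu et al.(2024)]{liu} R. Liu, N. T. Williams, K. E. Rudolph, and I. D\'iaz. General targeted machine learning for modern causal mediation analysis. arXiv:2408.14620, 2024.
\bibitem[Lucibello et al.(2018)]{lucibello} C. Lucibello, E. M. Malatesta, G. Parisi, and G. Sicuro. The random fractional matching problem. \textit{J. Stat. Mech.}, 053301, 2018.
\bibitem[Mulmuley et al.(1987)]{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \textit{Combinatorica}, 7:105--113, 1987.
\bibitem[Munk et al.(2005)]{munk} A. Munk, N. Bissantz, T. Wagner, and G. Freitag. On difference-based variance estimation in nonparametric regression when the covariate is high dimensional. \textit{J. R. Stat. Soc. B}, 67:19--41, 2005.
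\bibitem[Rudolph et al.(2024)]{rudolph} K. E. Rudolph, N. T. Williams, and I. D\'iaz. Practical causal mediation analysis: extending nonparametric estimators to accommodate multiple mediators and multiple intermediate confounders. \textit{Biostatistics}, 25:997--1014, 2024.
\bibitem[VanderWeele et al.(2014)]{vvr} T. J. VanderWeele, S. Vansteelandt, and J. M. Robins. Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. \textit{Epidemiology}, 25:300--306, 2014.
\bibitem[Vo et al.(2024)]{vo} T.-T. Vo, N. Williams, R. Liu, K. E. Rudolph, and I. D\'iaz. Recanting twins: addressing intermediate confounding in mediation analysis. arXiv:2401.04450, 2024.
\bibitem[Yukich(1998)]{yukich} J. E. Yukich. \textit{Probability Theory of Classical Euclidean Optimization Problems}. Springer, 1998.
\end{thebibliography}

\appendix

\section{Auxiliary results}\label{app:aux}

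A \textit{cover} of a finite set of points is a multigraph without loops in which every point has degree two. Covers are permutations without fixed points with the directions forgotten; a two-cycle is a double edge. Let $\delta_i$ be the distance from the point $x_i$ to its nearest neighbor.

\begin{lemma}[{\citealp[Theorem 4]{eppstein}}]\label{lm:dual}
For points $x_1,\dots,x_n$, $n\ge2$, there are radii $r_i\ge0$ such that
\begin{equation}\label{eq:feas}
r_i+r_k\le|x_i-x_k|\quad\text{for all }i\ne k,
\end{equation}
and $2\sum_ir_i$ is the length of a shortest cover.
\end{lemma}

Summing (\ref{eq:feas}) over the edges of a cover gives two consequences. First, equality holds on every edge of every shortest cover. As $r_i\le\delta_i$, such an edge $ik$ has length at most $\delta_i+\delta_k$. Second, a cover is shortest whenever some real numbers $r_i$, of any sign, satisfy (\ref{eq:feas}) with equality on its edges.

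In the setting of \sec\ref{sec:geometry}, put $x_i=n^{1/d}W_i$ and $\Omega=n^{1/d}\mathcal W$. The density of $x_i$ lies between $c/n$ and $C/n$ on $\Omega$. By convexity there is $c_0>0$ such that each $x\in\Omega$ has a unit vector $e_0$ with
\begin{equation}\label{eq:cone}
B(x+te_0,c_0t)\subset\Omega\quad\text{for }0<t\le c_0n^{1/d}.
\end{equation}
Consequently,
\begin{equation}\label{eq:tail}
\P(\delta_1>t\mid x_1)\le\exp(-ct^d)\quad\text{for all }t>0.
\end{equation}
In particular, the edge lengths $|x_{\pi(i)}-x_i|$ have moments of all orders whose averages over $i$ are bounded uniformly in $n$.

\begin{lemma}\label{lm:anti}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Almost surely, distinct multigraphs without loops on the sample have distinct lengths. The shortest cover is unique and consists of two-cycles and odd cycles.
\item[(ii)] For each $K\ge1$ there is a function $\chi_K(\epsilon)$, tending to zero as $\epsilon\to0$, with the following property. If $y_1,\dots,y_k$, $k\le4$, have mutual distances in $[K^{-2},2K]$, and $\max_l|\lambda_l|\ge1$, then for all $t$,
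\[\operatorname{vol}\Big\{y\in B(y_1,K):\Big|\sum_l\lambda_l|y-y_l|-t\Big|\le\epsilon\Big\}\le\chi_K(\epsilon).\]
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct $y_l$ and $\lambda\ne0$, the function $\sum_l\lambda_l|y-y_l|$ is real analytic on the connected set $\mathbb R^d\setminus\{y_l\}$. It is not constant, since it is not differentiable at any $y_l$ with $\lambda_l\ne0$. Its level sets are therefore null.

For (i), apply this to an endpoint of an edge whose multiplicities in the two multigraphs differ, conditionally on the other points. An even cycle with at least four points cannot occur, because its length is the average of the lengths of its two splittings into two-cycles.

For (ii), we may take $y_1=0$, $\max_l|\lambda_l|=1$ and $t$ bounded, so that the parameters range over a compact set. Along any convergent sequence of parameters the functions converge uniformly on the ball. If also $\epsilon\to0$, the volumes tend to zero because the limiting level set is null.
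\end{proof}

\begin{lemma}\label{lm:line}
Let $d=1$. Almost surely the shortest cover is unique, and its cycles are blocks of two or three consecutive points. The gaps between blocks have the largest total length among sets of pairwise non-adjacent gaps that exclude the first and last gap.
\end{lemma}

\begin{proof}
The shortest cycle through a set has twice the length of its convex hull. Merging two cycles with overlapping hulls is a strict improvement, and so is splitting a block of four or more points. The length of a cover by blocks is twice the sum of the gaps inside blocks. Distinct sets of gaps have distinct sums almost surely.
\end{proof}

\section{Proof of Proposition~\ref{prop:eif}}

Let $\mathrm d\P_t=(1+ts)\dd\P$ with $s$ bounded and centered. The induced law of $(X,Z')$ has score $s(X)+s_Z(Z',V)$, where $s_Z(z,v)=\E(s\mid z,v)-\E(s\mid v)$. Inequality (\ref{eq:rem}) uses only overlap, so we may apply it under $\P_t$ with $\tilde\eta=\eta$. This gives $\psi(\P_t)=\E_t\bar\varphi(X,Z';\eta)+O(t^2)$. Both $h(Z',M,V)$ and $s_Z(Z',V)$ have mean zero given $X$. The derivative at zero is therefore
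\[\E[Us]+\E[g(Z',V)s_Z(Z',V)]=\E[\{U(X)+g(Z,V)\}s(X)].\tag*{$\square$}\]

\section{Proof of Theorem~\ref{theo:cycles}}

By Lemma~\ref{lm:line} we may assume that $d\ge2$, and also that $n$ is large. Put $R=\log n$ and $K=\lceil C_1R^d\rceil$. Let $\mathcal E$ be the event that, for every $i$, $\delta_i\le R$ and $B(x_i,5R)$ contains at most $K$ sample points. For $C_1$ large, (\ref{eq:tail}) and Chernoff's bound give $\P(\mathcal E^c)\le1/n$.

Take radii as in Lemma~\ref{lm:dual}. On an odd cycle they are determined by the edge lengths. Call a point $i$ of an odd cycle \textit{large} if $r_i\ge1/K$. Call it \textit{blunt} if the unit vectors $e,e'$ from $x_i$ toward its two neighbors satisfy $|e-e'|\ge2/3$.

\paragraph{Step 1: long cycles have many large and blunt points.}
Work on $\mathcal E$, and consider an odd cycle with $L$ points. If $K+1$ consecutive points were not large, they would all lie within distance $2$ of the first. So the cycle has at least $\lfloor L/(K+1)\rfloor$ large points.

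Now start at any point $i$ of the cycle, and keep moving to a neighbor whose radius is less than half the current one. The total distance traveled is at most $3r_i\le3R$. We stop at a point $j$ whose neighbors $p,p'$ satisfy $r_p,r_{p'}\ge r_j/2$. By (\ref{eq:feas}) and the law of cosines at $x_j$,
\[(r_p+r_{p'})^2\le|x_p-x_{p'}|^2=(r_p-r_{p'})^2+(r_j+r_p)(r_j+r_{p'})|e-e'|^2.\]
Hence $|e-e'|^2\ge4/9$, and $j$ is blunt. At most $K$ starting points lead to the same $j$, so the cycle has at least $L/K$ blunt points.

\paragraph{Step 2: near ties at a blunt point are rare.}
Add two independent points $x_{n+1},x_{n+2}$ with the same density. For this enlarged sample, let $F_\epsilon$ be the event that point $1$ is blunt, that its neighbors are within $2R$ of it, and that some cover in which $1$ forms a two-cycle with one of them exceeds the shortest length by at most $\epsilon$.

Let $\ell_{pp'}$ be the least total length of the edges not incident to $1$, among covers in which $1$ has neighbors $p,p'$. It does not depend on $x_1$. On $F_\epsilon$ there is an ordered pair $p\ne p'$ with $|x_p-x_{p'}|\le4R$ such that, for $D(y)=|y-x_p|-|y-x_{p'}|$,
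\[|x_1-x_p|\le2R,\qquad|\nabla D(x_1)|\ge2/3,\qquad0\le D(x_1)+\ell_{pp}-\ell_{pp'}\le\epsilon.\]
Apart from two rays, the level sets of $D$ are sheets of hyperboloids and one hyperplane. Each bounds a convex set, so its area within $B(x_p,2R)$ is at most $CR^{d-1}$. By the coarea formula, the display confines $x_1$ to a set of volume at most $C\epsilon R^{d-1}$. The expected number of pairs is at most $CnR^d$, and $x_1$ has density at most $C/n$. Therefore
\begin{equation}\label{eq:ties}
\P(F_\epsilon)\le C\epsilon R^{2d-1}.
\end{equation}

\paragraph{Step 3: a pair can be inserted next to each large point.}
Fix $x_1,\dots,x_n$ in $\mathcal E$. For a large point $i$, define
\begin{gather*}
\Omega_i=\{y\in\Omega:|y-x_i|-r_i<|y-x_k|-r_k\text{ for all }k\ne i\},\\
s_i(y,y')=|y-x_i|+|y'-x_i|-|y-y'|-2r_i,\\
S_i=\{(y,y')\in\Omega_i^2:0\le s_i(y,y')\le\epsilon\}.
\end{gather*}
The sets $\Omega_i$ are disjoint. Suppose $(x_{n+1},x_{n+2})=(y,y')\in S_i$. Give the new points the radii $|y-x_i|-r_i-s_i/2$ and $|y'-x_i|-r_i-s_i/2$. These sum to $|y-y'|$, and (\ref{eq:feas}) still holds by the definition of $\Omega_i$. So the shortest cover of the enlarged sample is the old cover together with the new two-cycle.

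We claim that there is $\varrho=cK^{-3}$ such that
\begin{equation}\label{eq:room}
\operatorname{vol}(S_i)\ge c\varrho^{2d-1}\epsilon\quad\text{for }0<\epsilon\le\varrho.
\end{equation}
Let $e_k$ be the unit vector from $x_i$ toward $x_k$, and take $e_0$ from (\ref{eq:cone}) at $x_i$. Place $K$ equally spaced unit vectors on an arc within $c_0/2$ of $e_0$. Fewer than $K$ other points lie within $5R$ of $x_i$, so one of these vectors, $e$, satisfies $|e-e_k|\ge c/K$ for all those points. For them, $y_0=x_i+r_ie$ satisfies
\[|y_0-x_k|-r_k\ge(x_k-y_0)^\top e_k-r_k\ge r_i(1-e^\top e_k)\ge cK^{-3}.\]
For the remaining points $k\neq i$, the left side is at least $3R$. Since $|y_0-x_i|=r_i$, we can choose $\varrho=cK^{-3}\le r_i/25$ with $B(y_0,10\varrho)\subset\Omega_i$.

Take $y\in B(y_0+2\varrho e,\varrho)$ and a unit vector $u$ with $u^\top(y-x_i)\le0$. For $0\le t\le7\varrho$, the point $y+tu$ lies in $\Omega_i$ and
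\[|y+tu-x_i|\le|y-x_i|+t^2/(2r_i)\le|y-x_i|+t/7.\]
The function $t\mapsto s_i(y,y+tu)$ is $2$-Lipschitz. It starts in $(2\varrho,6\varrho)$, and by the last display it is negative at $t=7\varrho$. It therefore lies in $[0,\epsilon]$ on a subset of $[\varrho/2,7\varrho]$ of measure at least $\epsilon/2$. Integrating over $(t,u)$ in polar coordinates, and then over $y$, proves (\ref{eq:room}).

\paragraph{Step 4: comparison.}
Suppose that point $1$ lies on an odd cycle, that $i\ne1$ is on the same cycle, and that $\{k,l\}$ is a two-cycle. Form the triangle $ikl$, and split the rest of the odd cycle, which is a path with an even number of points, into two-cycles. The length changes by exactly $s_i(x_k,x_l)$, and point $1$ is now in a two-cycle with one of its old neighbors. By uniqueness, $s_i(x_k,x_l)>0$. Call $\{k,l\}$ an \textit{$\epsilon$-exit} if $s_i(x_k,x_l)\le\epsilon$ for some such $i$.

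For the enlarged sample, let $H_{kl}$ be the event that point $1$ is blunt, that its neighbors are within $2R$ of it, and that $\{k,l\}$ is the only $\epsilon$-exit. These $\binom{n+1}2$ events are disjoint, equally likely, and contained in $F_\epsilon$. By (\ref{eq:ties}),
\[\P(H_{n+1,n+2})\le Cn^{-2}\epsilon R^{2d-1}.\]
For the original sample, let $N_1$ count the large points other than $1$ on the cycle of $1$. Step 3 gives
\[\P(H_{n+1,n+2})\ge cn^{-2}\varrho^{2d-1}\epsilon\ \E\big[N_1\one(\mathcal E,\ 1\text{ is blunt, there is no }\epsilon\text{-exit})\big].\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$ with $n$ fixed. By monotone convergence,
\[\E[N_1\one(\mathcal E,\ 1\text{ is blunt})]\le C(R/\varrho)^{2d-1}.\]
The same bound holds for every index. By Step 1, a cycle with $L\ge4(K+1)$ points contributes at least $L^2/\{2K(K+1)\}$ to the sum over indices. Hence
\[\E L_1=\frac1n\E\sum_{\text{cycles}}L^2\le n\P(\mathcal E^c)+4(K+1)+CK^2(R/\varrho)^{2d-1}\le C(\log n)^C.\tag*{$\square$}\]

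\section{Proof of Theorem~\ref{theo:lln}}

Let $G$ be the shortest cover of $x_1,\dots,x_n$. Tile $\mathbb R^d$ by cubes of side $T\ge1$. Let $G^T$ be the union of the shortest covers of the separate cubes, with a loop of length zero at any point that is alone in its cube. Call a point \textit{discordant} if its neighbors, counted with multiplicity, differ in $G$ and $G^T$.

\begin{lemma}\label{lm:local}
$\lim_{T\to\infty}\limsup_{n\to\infty}\P(1\text{ is discordant})=0$.
\end{lemma}

\begin{proof}
Let $d=1$. By Lemma~\ref{lm:line}, a gap that exceeds the sum of its two adjacent gaps always separates blocks. If such gaps, together with their adjacent gaps, occur on both sides of $x_1$ within its cube, the covers agree between them. By Poisson approximation, this has probability tending to one as $n\to\infty$ and then $T\to\infty$.

Let $d\ge2$. Take radii $r_i$ for $G$ and, cube by cube, radii $r_i'$ for $G^T$, with $r_i'=0$ at loops. Then $r_i'\le\delta_i'$, where $\delta_i'$ is the nearest neighbor distance within the cube, or zero at a loop. In cubes contained in $\Omega$, (\ref{eq:tail}) holds for $\delta_i'$ with a constant free of $T$. The other cubes contain $o(n)$ points in expectation. Thus, for $n$ large depending on $T$,
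\begin{equation}\label{eq:second}
\E\sum_i(\delta_i^2+\delta_i'^2)\le Cn.
\end{equation}

\textit{Step 1: alternating trails.}
Cancel the edges common to $G$ and $G^T$, with multiplicity. Color the remaining edges of $G$ red and those of $G^T$ blue. At each point the red and blue degrees are equal. Pair red with blue half-edges at each point, by a fixed rule that uses only the labeled multigraphs. This splits the colored edges into closed alternating trails, which together visit each discordant point once or twice. Index each trail periodically as $(v_k)_{k\in\mathbb Z}$, again by a fixed rule, with $v_kv_{k+1}$ red for even $k$. Put
\[\xi_k=(-1)^k|x_{v_k}-x_{v_{k+1}}|,\qquad b_k=(-1)^kr_{v_k},\qquad b_k'=(-1)^kr'_{v_k}.\]
Call an edge \textit{irregular} if it is a loop or joins two cubes. On any other edge, (\ref{eq:feas}) holds for both sets of radii, with equality for $r$ if the edge is red and for $r'$ if it is blue. For either color,
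\begin{equation}\label{eq:sandwich}
b_k'-b_{k+1}'\le\xi_k\le b_k-b_{k+1}.
\end{equation}
An irregular edge has an endpoint $i$ within $\delta_i$ of the boundary of its cube. By (\ref{eq:tail}), the expected number of irregular edges is at most $Cn/T$.

\textit{Step 2: a statistic that is usually small.}
For an integer $N\ge1$, set
\[\omega_l=\frac1N\sum_{s=1}^N(1-2^{-s}|l|)_+,\qquad\Theta_k=\sum_{l\in\mathbb Z}\omega_l\,\xi_{k+l}.\]
Then $\omega_l\ge0$, $\omega_0=1$, and $\omega_l=0$ for $|l|\ge2^N$. With $u=|\sin(t/2)|$, the formula for the Fej\'er kernel gives
\[\Big|(1-e^{\mathrm it})\sum_l\omega_le^{\mathrm ilt}\Big|\le\frac2N\sum_{s=1}^N\min\{2^su,(2^su)^{-1}\}\le\frac8N.\]
By Parseval's identity, summing over one period of a trail,
\[\sum_k\Big\{\sum_l\omega_l(b_{k+l}-b_{k+l+1})\Big\}^2\le\frac{64}{N^2}\sum_kb_k^2,\]
and likewise for $b'$. If no irregular edge lies within $2^N$ steps of $k$, then (\ref{eq:sandwich}) places $\Theta_k$ between the two weighted sums. For each discordant $j$, pick by a fixed rule a position $k$ with $v_k=j$, and write $\Theta(j)=\Theta_k$. Markov's inequality and (\ref{eq:second}) give
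\begin{equation}\label{eq:small}
\frac1n\sum_j\P(j\text{ is discordant},\ |\Theta(j)|>\epsilon)\le\frac C{N^2\epsilon^2}+\frac{C2^N}T.
\end{equation}

\textit{Step 3: the same statistic is rarely small.}
Fix $K\ge1$. Call $j$ \textit{tame} if it has no loop, if its edges in both covers have length at most $K$, and if no two other points within $K$ of $x_j$ are within $K^{-2}$ of each other. By (\ref{eq:second}) and the bound on the density, the expected fraction of points that are not tame is at most $C/K^2+C/T$.

Condition on all points except $x_j$, and fix a candidate list of the two neighbors of $j$ in $G$ and its two neighbors in $G^T$. If the list is correct, it determines the cube of $x_j$. It also determines the remaining edges of each cover, because they form the shortest completion of the edges at $j$, which is unique by Lemma~\ref{lm:anti}(i) and does not depend on $x_j$. The trails are then determined too, so that
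\[\Theta(j)=\sum_p\lambda_p|x_j-x_p|-t.\]
Here $p$ runs over the distinct members of the list, and $\lambda_p$ and $t$ do not depend on $x_j$. All colored copies of an edge have the same color, hence the same sign in $\Theta(j)$. Since $\omega\ge0$ and $\omega_0=1$, we have $\max_p|\lambda_p|\ge1$.

If $j$ is tame, the distinct members of its list have mutual distances in $[K^{-2},2K]$. The expected number of such lists is at most $C_Kn$. Lemma~\ref{lm:anti}(ii) and a union bound give
\[\P(j\text{ is discordant and tame},\ |\Theta(j)|\le\epsilon)\le C_K\chi_K(\epsilon).\]
Together with (\ref{eq:small}), this yields
\[\limsup_{n\to\infty}\P(1\text{ is discordant})\le\frac C{K^2}+C_K\chi_K(\epsilon)+\frac C{N^2\epsilon^2}+\frac{C2^N}T.\]
Let $T\to\infty$, $N\to\infty$, $\epsilon\to0$ and $K\to\infty$, in this order.
\end{proof}

\paragraph{Existence of the limits.}
Let $F(y,y')$ be bounded, measurable and symmetric. Let $F_i$ and $F_i^T$ be its values at the vectors from $x_i$ to its two neighbors in $G$ and in $G^T$. Let $\Lambda_T(F)$ be $T^{-d}$ times the expected sum of these values for the shortest cover of a unit-intensity Poisson process on $[0,T]^d$, with the same convention for a single point. Write $F^{(\lambda)}(y,y')=F(\lambda^{-1/d}y,\lambda^{-1/d}y')$.

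Fix $T$ and distinct interior points $w,w'$ of $\mathcal W$. The configurations in the cubes containing $n^{1/d}w$ and $n^{1/d}w'$, translated to $[0,T]^d$, converge in total variation to independent Poisson processes of intensities $q(w)$ and $q(w')$. The numbers of points in them have bounded moments. Computing the mean and variance gives
\[\frac1n\sum_i\phi(W_i)F_i^T\to\int\phi(w)q(w)\,\Lambda_{Tq(w)^{1/d}}\big(F^{(q(w))}\big)\dd w\quad\text{in }L^2.\]
By Lemma~\ref{lm:local}, $\limsup_n\E|F_1-F_1^T|\to0$ as $T\to\infty$. Taking $\phi=q=1$ on the unit cube shows that $\Lambda_T(F)$ converges to some $\Lambda(F)$, for every such $F$. By dominated convergence, for general $q$ and $\phi$,
\begin{equation}\label{eq:lln}
\frac1n\sum_i\phi(W_i)F_i\to\int\phi(w)q(w)\,\Lambda\big(F^{(q(w))}\big)\dd w\quad\text{in }L^1.
\end{equation}
The choice $F=\one(y=y')$ is invariant under scaling. It gives the first limit, with $\tau_d=\Lambda(F)$.

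Next apply (\ref{eq:lln}) to the entries of $\frac12(yy^\top+y'y'^\top)\one(|y|,|y'|\le K)$. Since edge lengths have bounded fourth moments, the truncation changes the left side by $O(K^{-2})$ in $L^1$, uniformly in $n$. So (\ref{eq:lln}) holds without truncation, with $q(w)^{-2/d}\Sigma$ in place of $\Lambda(F^{(q(w))})$, for a matrix $\Sigma$ that depends only on $d$. Taking $q$ uniform on a ball shows that $\Sigma$ is invariant under orthogonal maps, so $\Sigma=(\beta_d/d)I$. We have $\beta_d>0$ because every edge at $i$ has length at least $\delta_i$. This proves the second limit with $\{Q(W_i)+Q(W_{\pi(i)})\}/2$ in place of $Q(W_i)$. The difference is negligible by uniform continuity.

\paragraph{The values of $\tau_d$.}
Take $q=1$ on the unit cube, and let $k\in\{2,3\}$. The following event has probability bounded away from zero: $B(x_1,1)$ contains exactly $k$ sample points, $B(x_1,10)$ contains no others, and every point at distance $11$ from $x_1$ has two sample points within distance $1$. On this event the $k$ points have $\delta_i\le1$, while a sample point at distance $t\ge10$ from $x_1$ has $\delta_i\le t-8$. By Lemma~\ref{lm:dual}, no edge joins the two groups. Hence $L_1=k$, which shows that $0<\tau_d<1$.

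For $d=1$ we use Lemma~\ref{lm:line} and the recursion for maximum weight independent sets \citep{gns}. The gaps of a uniform sample are proportional to independent standard exponentials $E_k$. Let $D_k$ be the optimal weight using gaps up to $k$, minus that using gaps up to $k-1$. Then $D_1=0$ and $D_k=(E_k-D_{k-1})_+$. By lack of memory, $D_k$ is zero with some probability $p_k$ and standard exponential otherwise, and
\[1-p_{k+1}=\E e^{-D_k}=(1+p_k)/2.\]
So $p_k\to1/3$ and $\E e^{-D_k}\to2/3$. Define $D_k'$ in the same way from the right. Gap $k$ separates blocks exactly when $E_k>D_{k-1}+D_{k+1}'$. The three variables are independent, so far from the ends this has probability tending to $4/9$. Counting blocks gives $\tau_1/2+(1-\tau_1)/3=4/9$, that is, $\tau_1=2/3$. \hfill$\square$

\section{Proofs of Theorem~\ref{theo:main} and Proposition~\ref{prop:var}}\label{app:main}

It suffices to treat one fold, whose size we call $n$, with $\hat\eta$ independent of it. Indeed, the leading terms obtained below do not involve $\hat\eta$, so they are independent across folds.

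With probability tending to one, each arm has at least $cn$ units and every $V_i$ has a neighbor at distance less than $1/2$. Then Lemma~\ref{lm:dual}, applied to the $V_i$, shows that no edge joins the arms. We may therefore assume that $\pi$ is computed in each arm separately. Conditionally on the $A_i$, the results of \sec\ref{sec:geometry} apply in arm $a$ with $q=f(a,\cdot)/\P(A=a)$. With $\Delta_*=\max_i|\Delta_i|$, Theorem~\ref{theo:cycles} and (\ref{eq:tail}) give
\begin{equation}\label{eq:sizes}
\begin{gathered}
\Delta_*=O_\P\{(n^{-1}\log n)^{1/d}\},\qquad\frac1n\sum_i|\Delta_i|^2=O_\P(n^{-2/d}),\\
\frac1n\sum_iL_i=O_\P\{(\log n)^C\}.
\end{gathered}
\end{equation}
Let $\mathcal F$ be generated by $\hat\eta$, $\pi$ and $V_1,\dots,V_n$. Given $\mathcal F$, the $X_i$ are independent with laws $\P(\cdot\mid V_i)$. By \ref{a:cov} and \ref{a:smooth}, the components of $\eta$, as well as $h$, $g$ and $p(z\mid v)$, are bounded and have bounded derivatives in $w$ that are continuous in $w$.

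\paragraph{Step 1: nuisance estimation.}
Let $e(x,z)=\bar\varphi(x,z;\hat\eta)-\bar\varphi(x,z;\eta)$, and define
\[\bar e(v,v')=\iint e(x,z)\dd\P(x\mid v)\dd\P(z\mid v'),\qquad s(v)^2=\iint e(x,z)^2\dd\P(x\mid v)\dd\mu(z).\]
Boundedness and overlap give $\|s\|\le C\|\hat\eta-\eta\|$. We split $n^{-1}\sum_ie(X_i,Z_{\pi(i)})$ into three averages.

The first has terms $e(X_i,Z_{\pi(i)})-\bar e(V_i,V_{\pi(i)})$. Given $\mathcal F$ they are centered, and each is correlated with at most two others. The conditional variance of their average is at most $Cn^{-2}\sum_is(V_i)^2=o_\P(n^{-1})$.

The second has terms $\bar e(V_i,V_i)$, which are independent given $\hat\eta$. Their mean is $o_\P(n^{-1/2})$ by (\ref{eq:rem}) and \ref{a:rate}, and their variance is $o_\P(1)$.

The third has terms $\bar e(V_i,V_{\pi(i)})-\bar e(V_i,V_i)$, of absolute value at most $Cs(V_i)|\Delta_i|$. By the Cauchy-Schwarz inequality and (\ref{eq:sizes}), their average is $o_\P(n^{-1/4-1/d})$.

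Since $n^{-1/4-1/d}\le n^{-1/2}+n^{-2/d}$, we conclude that
\[\hat\psi-\psi=\frac1n\sum_i(U_i+h_i)+o_\P(n^{-1/2}+n^{-2/d}),\]
where $U_i=U(X_i)$ and $h_i=h(Z_{\pi(i)},M_i,V_i)$.

\paragraph{Step 2: the bias.}
Regard $g_i=g(\cdot,V_i)$ and $p_i=p(\cdot\mid V_i)$ as elements of $L^2(\mu)$. Since $\langle g_i,p_i\rangle=0$, we have $\E(h_i\mid\mathcal F)=\langle g_i,p_{\pi(i)}-p_i\rangle$. Let $B_{\mathcal C}$ be the sum of these terms over a cycle $\mathcal C$ with $L$ points. The differences $p_{\pi(i)}-p_i$ sum to zero over $\mathcal C$, so we may subtract from every $g_i$ its value at one point of the cycle. Bounding the sum before and after this subtraction gives
\[|B_{\mathcal C}|\le C\min\{L\Delta_*,\ L^2\Delta_*^2\}.\]
If $d\le3$, the second bound and (\ref{eq:sizes}) give, for any choice of directions,
\[\frac1n\sum_{\mathcal C}|B_{\mathcal C}|=O_\P\{n^{-2/d}(\log n)^C\}=o_\P(n^{-1/2}).\]
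If $d\ge4$, condition on the covariates and average over the coins in \ref{a:orient}. By the first bound, the variance of $n^{-1}\sum_{\mathcal C}B_{\mathcal C}$ is at most $Cn^{-2}\Delta_*^2\sum_iL_i=o_\P(n^{-1})$. Its mean is
\[-\frac1{2n}\sum_i\langle g_{\pi(i)}-g_i,\,p_{\pi(i)}-p_i\rangle=-\frac1{2n}\sum_i\Delta_i^\top Q(V_i)\Delta_i+o_\P(n^{-2/d}),\]
where $Q=\int\nabla_wg\,\nabla_wp^\top\dd\mu$. The expansion is uniform because $g$ and $p$ are continuously differentiable as maps from $\mathcal W$ to $L^2(\mu)$. Now apply Theorem~\ref{theo:lln} in each arm. In every dimension we obtain
\[\frac1n\sum_i\E(h_i\mid\mathcal F)=-\frac{\beta_d\Gamma}{2d}\,n^{-2/d}+o_\P(n^{-1/2}+n^{-2/d}).\]

\paragraph{Step 3: the variance.}
Let $\kappa(v)$ be the expectation defining $\kappa$, taken conditionally on $V=v$. It is continuous in $w$. Up to errors $O(\Delta_*)$, uniformly in $i$,
\begin{equation}\label{eq:moments}
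\begin{aligned}
\E(h_i\mid\mathcal F)&\approx0,&\E(h_i^2\mid\mathcal F)&\approx\E[h(Z',M,V)^2\mid V=V_i],\\
\E(h_iU_i\mid\mathcal F)&\approx0,&\E(h_iU_{\pi(i)}\mid\mathcal F)&\approx\E[g(Z,V)U(X)\mid V=V_i],\\
&&\E(h_ih_{\pi(i)}\mid\mathcal F)&\approx\one(L_i=2)\,\kappa(V_i).
\end{aligned}
\end{equation}
To see this, note that $Y$ enters these expectations linearly and can be replaced by $\theta$. Each expectation is then Lipschitz in the covariates of the units involved, which we may all set equal to $V_i$. The first four identities follow by integrating out $Z_{\pi(i)}$ or $M_i$. If $L_i>2$, then $Z_{\pi(\pi(i))}$ is conditionally independent of $(X_i,X_{\pi(i)})$, and integrating it out makes the last expectation zero. If $L_i=2$, that expectation is $\E[h(Z',M,V)h(Z,M',V)\mid V=V_i]$. After substituting $h=g+h^\circ$, every term containing $g$ vanishes, because $g$ is centered and $h^\circ$ is centered in each of $z$ and $m$.

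Let $S_n=\sum_i\{U_i+h_i-\E(U_i+h_i\mid\mathcal F)\}$. By (\ref{eq:moments}), the law of large numbers and Theorem~\ref{theo:lln},
\[\frac1n\var(S_n\mid\mathcal F)\to\E\var(U\mid V)+\E g^2+\nu+2\E[gU]+\tau_d\kappa=\sigma^2-\var\{\E(U\mid V)\}\]
in probability. Given $\mathcal F$, the summands of $S_n$ are uniformly bounded and have a dependency graph of degree at most two. Every cumulant of such a sum is $O(n)$ \citep{janson}. So $S_n/\sqrt n$ is conditionally asymptotically normal with the variance above. The remaining term $n^{-1/2}\sum_i\E(U_i\mid V_i)$ is $\mathcal F$-measurable and converges to $N(0,\var\{\E(U\mid V)\})$. Conditioning the characteristic function on $\mathcal F$ shows that the sum $\zeta_n$ of the two terms converges to $N(0,\sigma^2)$. This proves Theorem~\ref{theo:main}.

\paragraph{Step 4: the variance estimators.}
As in Step 1, and because $\hat\psi\to\psi$, the averages of $(\hat h_i-h_i)^2$ and $(\hat U_i-U_i)^2$ are $o_\P(1)$. As $\pi$ is a bijection, the Cauchy-Schwarz inequality lets us replace $(\hat h_i,\hat U_i)$ by $(h_i,U_i)$ in both estimators. Each summand is then bounded and depends on at most three consecutive units of a cycle, so the averages have conditional variance $O(1/n)$. By (\ref{eq:moments}) and Theorem~\ref{theo:lln}, their conditional means converge to $\sigma_0^2$ and to $\sigma_0^2+2\E[gU]+\tau_d\kappa=\sigma^2$. This proves Proposition~\ref{prop:var}. \hfill$\square$

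\end{document}
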